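# Gradient Flow Can Be Exponentially Faster Than Every Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many analyses of non-convex learning show that gradient flow (GF) converges on the population loss, and take this as evidence that stochastic gradient descent (SGD) learns. Kale et al. (2022) justify this step under extra regularity conditions on a Lyapunov potential. We determine what a convergence theorem for GF implies without such conditions. Consider 1-smooth objectives on $\mathbb R^d$ for which GF satisfies $F(w(t))\le 2e^{-t/\kappa}F(w(0))$ from *every* initial point. For all $d\ge5$, the number of exact oracle queries needed to halve the loss is $(1+\kappa/d)^{\Theta(d)}$, which is $e^{\Theta(\kappa)}$ in high dimension. With the prefactor 1 in place of 2, $O(\kappa)$ queries suffice. For a general rate $r(t)$, the minimax error with $n$ samples is $r(\Theta(\log n))$. SGD attains this error, and neither exact derivatives nor unrestricted use of the data improves it. Under cryptographic assumptions, the problem stays hard when the algorithm is given a program for the objective.

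## 1 Introduction

Large non-convex models are trained with SGD, but they are often analyzed through gradient flow on the population loss. The flow has no step size and no noise, so its convergence is much easier to prove. The hope is that a flow which converges in time $T$ yields an algorithm whose cost is polynomial in $T$.

Kale, Lee, De Sa, Sekhari and Sridharan (2022) turned this hope into a program. They build a Lyapunov potential from a rate for GF, and prove that gradient descent (GD) and SGD converge if the potential satisfies self-bounding regularity conditions. They ask which properties of the rate would give an end-to-end result. Their example separating GD from GF has a smoothness constant that grows with the number of steps, so it leaves the basic question open: *if GF converges quickly from everywhere on a smooth loss, can the loss be minimized efficiently?*

Earlier negative results concern other tasks. Elkabetz and Cohen (2021) show that GD may need exponentially small steps to track GF, and Kawamura (2010) shows that solving Lipschitz differential equations is PSPACE-hard. An optimizer, however, need not track any particular path, and here every path leads quickly to the minimum. Zhao, Zhao and Gan (2026) prove exponential lower bounds on the degree of polynomial Lyapunov functions, which limit certificates rather than algorithms. Under the Polyak–Łojasiewicz (PŁ) condition, the optimal number of queries is proportional to the time the flow needs (Yue, Fang and Lin, 2023).

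We answer the question negatively, with matching upper bounds. Our contributions are:

- We determine the query complexity of minimization under an exponential rate for GF, up to a constant in the exponent, in every dimension $d\ge5$ (Theorem 1). The lower bound allows randomization and exact derivatives of all orders.
- We show that a rate $r(t)$ for GF yields the rate $r(\Theta(\log n))$ for SGD, and that no query algorithm or learning rule does better (Theorem 2).
- We show that the problem is cryptographically hard even when the objective is given by a program (Theorem 3).
- When the rate is known only on a ball of initial points, we show that bounding any fixed number of derivatives does not help, and that the problem is NP-hard under randomized reductions (Theorem 4).

## 2 Setup

We wish to minimize a non-negative function $F$ on $\mathbb R^d$ with $\inf F=0$. We call $F$ *$H$-smooth* if $\nabla F$ is $H$-Lipschitz.

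**Gradient flow.** A GF path is a solution of $\dot w(t)=-\nabla F(w(t))$.

**SGD and GD.** In the learning setting, $F(w)=\mathbb E_z f(w;z)$, and $\nabla f(w;z)$ is an unbiased estimate of $\nabla F(w)$ with variance at most $\sigma^2$. SGD starts at $w_0=0$ and sets $w_{i+1}=w_i-\eta\nabla f(w_i;z_i)$ using fresh samples. It returns a uniformly random $\hat w\in\{w_0,\dots,w_{n-1}\}$. GD uses the same update with $\nabla F$.

**Query algorithms.** A query algorithm is randomized and chooses its queries adaptively. A query at $w$ returns the germ of $F$ at $w$, which includes the exact value and all derivatives.

**Learning rules.** A learning rule knows $f$ and maps $n$ i.i.d. samples to a point $\hat w$, with no limit on computation.

**Additional notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Derivatives are measured in operator norm. If $F$ is $H$-smooth and $\varepsilon>0$, then

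$$\tilde F(w)=\frac{\varepsilon}{F(0)}\,F\Big(\sqrt{\tfrac{F(0)}{\varepsilon H}}\;w\Big)\tag{1}$$

is 1-smooth and has $\tilde F(0)=\varepsilon$. Its flow is a rescaled copy of the flow of $F$, slowed by the factor $H$. We may therefore normalize the smoothness and the initial loss.

## 3 Gradient Flow, Queries and Geometry

We begin with a very strong hypothesis on the flow.

**Definition 1.** The class $\mathcal F_d(\kappa)$ consists of the 1-smooth $F:\mathbb R^d\to\mathbb R^+$ with $F(0)\le1$ such that every GF path satisfies

$$F(w(t))\le 2e^{-t/\kappa}F(w(0))\qquad\text{for all }t\ge0.\tag{2}$$

Let $Q(d,\kappa)$ be the least number of queries with which some algorithm, for every $F\in\mathcal F_d(\kappa)$, returns $\hat w$ with $F(\hat w)\le1/2$ with probability at least $1/2$.

**Theorem 1 (From gradient flow to queries).** *There are absolute constants $c,C,\kappa_0>0$ such that for all $d\ge5$ and $\kappa\ge\kappa_0$,*

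$$(1+\kappa/d)^{cd}\le Q(d,\kappa)\le(1+\kappa/d)^{Cd}.$$

*In particular, $Q(d,\kappa)=e^{\Theta(\kappa)}$ for $d\ge\kappa$. The lower bound holds for $C^\infty$ objectives with a single critical point.*

**Remark 1.** With prefactor 1, condition (2) is equivalent to the PŁ inequality $\|\nabla F\|^2\ge F/\kappa$ (Kale et al., 2022, Proposition 1), and GD needs $O(\kappa)$ steps. Any fixed prefactor above 1 makes the cost exponential in high dimension. Indeed, since $F$ decreases along GF, (2) implies the rate $2^ae^{-at/\kappa}$ for every $a\in(0,1]$.

In fixed dimension, Theorem 1 gives a polynomial bound, attained by random search. Gradient methods do not attain it.

**Corollary 1.** *For $\kappa\ge\kappa_0$, an algorithm whose queries and output lie in the span of the gradients it has seen needs $e^{c\kappa}$ queries on $\mathcal F_5(\kappa)$. This covers GD and momentum methods with arbitrary step sizes.*

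### 3.1 Geometric interpretation

The hard objective has variables $(u,y)$ and three components.

*A hidden exit.* As a function of $y$, the objective is the bowl $\|y\|^2/2$ except in a cone around a secret direction $v$. Inside the cone, it slopes down to the minimizer. A push of size $1/\mathrm{poly}(N)$ along $v$ sends the flow out of the bowl in time $O(\log N)$. Hidden cones go back to Nemirovski and Yudin (1983), and ours is a smooth relative of the channel of Kornowski and Shamir (2021).

*Tripwires.* The variable $u$ slowly descends a function $G$, which serves as a clock. We apply the push only when $G(u)$ lies in a thin periodic set with a secret phase. A query hits this set with probability at most $1/N$. A continuous path cannot advance by one period without crossing it. This is the source of the flow's advantage.

*A hidden stopping place.* A gradient flow has no periodic orbits, so the clock must stop somewhere. There the push must be permanently on, or else some GF paths would be trapped. We hide that place at the end of a long random valley, in the manner of Vavasis (1993), Hubáček and Yogev (2017), and Bubeck and Mikulincer (2020).

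The main work is to combine these components so that every path, without exception, escapes in time $O(\log N)$.

## 4 Stochastic Gradient Descent and Other Learning Rules

We now allow general rates.

**Definition 2.** Let $r:[0,\infty)\to(0,1]$ be non-increasing with limit 0. The class $\mathcal F(r)$ consists of the non-negative 1-smooth $F$, in any dimension, with $F(0)\le1$ and such that every GF path satisfies $F(w(t))\le r(t)\,(1+F(w(0)))$.

**Theorem 2 (From gradient flow to learning).** *There are absolute constants $c_0,c,C>0$ such that the following hold whenever $r(t)\ge e^{-c_0t}$ for all $t$ and $n\ge2$.*

*(a) For every $F\in\mathcal F(r)$, SGD with $\eta=n^{-1/2}$ satisfies*
$$\mathbb E F(\hat w)\le(3+\sigma^2)\,r\big(\tfrac18\log n\big).$$

*(b) For every algorithm making $n$ queries, there is $F\in\mathcal F(r)$ in dimension $O(\log n)$ such that, with probability at least $3/4$,*
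$$F(\hat w)\ge c\,r(C\log n).$$

*(c) There is a loss $f$ in dimension $O(n)$ such that every learning rule with $n$ samples obeys the lower bound in (b) for some distribution with $F\in\mathcal F(r)$. Each $f(\cdot;z)$ is 1-smooth, and $\|\nabla f-\nabla F\|\le1$.*

For example, suppose $r(t)$ is of order $1/t$. Then the minimax error is $\Theta(1/\log n)$, and SGD is optimal up to a constant factor. On smooth convex losses, where GF also has a $1/t$ rate, SGD achieves $O(1/\sqrt n)$.

**Remark 2 (Potentials).** Kale et al. call $\Phi\ge0$ admissible if $\langle\nabla\Phi,\nabla F\rangle\ge g(F)$ for an increasing $g$ with $g(0)=0$. For the objectives of Corollary 1, $\Phi(w)=\int_0^\infty F(w(t))\,dt$ is admissible with $g(z)=z$, and $\Phi\le2\kappa F$. However, $F(0)=1$ and $\|\nabla F(0)\|\le e^{-c\kappa}$. So every admissible potential has $\|\nabla\Phi(0)\|\ge g(1)e^{c\kappa}$. Our results are thus consistent with their theorems, and show that the regularity they assume cannot be derived, with polynomial constants, from the speed of the flow.

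## 5 Extensions: Explicit and Highly Smooth Objectives

### 5.1 Objectives given by programs

An instance of Sink-of-Verifiable-Line (SVL) consists of a string $x_0$, an integer $\Lambda$ in binary, and circuits $S,V$. It is promised that, for $i\le\Lambda$, $V(i,x)=1$ exactly when $x=S^i(x_0)$. The task is to find the sink $S^\Lambda(x_0)$. Bitansky, Paneth and Rosen (2015) prove that SVL has no polynomial-time algorithm, assuming sub-exponentially secure indistinguishability obfuscation and injective one-way functions.

By a *program* for $F$ we mean one that evaluates $F$ and $\nabla F$ at rational points, to any requested number of bits, in polynomial time.

**Theorem 3.** *An SVL instance can be converted in polynomial time into a program for some $F\in\mathcal F_d(\kappa)$, with $d$ and $\kappa$ polynomial in the instance size. Any point with $F(w)\le1/2$ reveals the sink.*

### 5.2 Initialization specific rates

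The objectives above have exponentially large third derivatives. This is unnecessary if, as in many applications, GF is known to converge only from the region where it is initialized.

**Theorem 4.** *Fix $\nu\ge2$. For all large $N$, there is a random non-negative $F$ in dimension $d=O(\log N)$, with $F(0)=\Theta(1)$, such that:*

*(a) Its derivatives of orders $2,\dots,\nu$ are bounded by a constant $C_\nu$.*

*(b) Every GF path with $\|w(0)\|\le1/4$ satisfies (2) with $\kappa=C_\nu\log N$.*

*(c) An algorithm making $n$ queries finds a point with $F\le F(0)/4$ with probability at most $2(n+1)/N$.*

*If $F$ is given by a program, and $\kappa$ and the derivative bounds may be polynomial in $d$, then a polynomial-time algorithm for finding such a point implies $\mathrm{NP}=\mathrm{RP}$.*

## 6 Conclusion

On smooth high-dimensional losses, $n$ samples or queries are worth $\Theta(\log n)$ units of flow time in the worst case. A polynomial guarantee for SGD must therefore use more than smoothness and a rate for GF. Several questions remain open:

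- What are the sharp constants in the exponents, and what happens for $d\le4$?
- Is the problem in Theorem 3 complete for a natural class of local search problems?
- Does a comparable separation occur for a standard neural architecture?

## Appendix A. Preliminaries

**Lemma 1.** *If $F$ is 1-smooth, then every GF path satisfies*
$$F(w(0))-F(w(t))\le\tfrac12e^{2t}\|\nabla F(w(0))\|^2.$$

**Proof.** Smoothness gives $\|\nabla F(w(t))\|\le\|\nabla F(w(0))\|+\int_0^t\|\nabla F(w(s))\|\,ds$. By Grönwall's inequality, $\|\nabla F(w(t))\|\le e^t\|\nabla F(w(0))\|$. Now integrate $\frac{d}{dt}F=-\|\nabla F\|^2$. ∎

We fix the following $C^\infty$ functions, independently of all parameters.

- $\beta$ is even, equals 1 on $[0,\frac12]$, equals 0 on $[1,\infty)$, and has $\beta'<0$ in between. Put $\ell(p)=p\beta(p)$.
- $\chi$ is non-decreasing, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$.
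- $A$ is supported on $[-3,5]$ and equals $10(s+2)$ on $[-1,3]$. It has $0\le A'\le10$ on $(-\infty,4]$ and $A'\le0$ on $[4,\infty)$. Thus $0\le A\le60$.
- $W:\mathbb R^3\to\mathbb R$ is a non-decreasing function of $\|u\|$ with $W(u)\ge\|u\|^2/2$. It equals 100 for $\|u\|\le6$ and $\|u\|^2/2$ for $\|u\|\ge20$.
- $k_0$ is convex on $[0,\infty)$, equals $p^2$ on $[0,2]$, and has $k_0'=5$ on $[3,\infty)$.

With $F_0=k_0(5)-25/2\ge5.5$, we have

$$k_0'(p)-p\ge\min\{p,1\}\ \text{ on }[0,3],\qquad F_0+\tfrac12p^2-k_0(p)=\tfrac12(p-5)^2\ \text{ on }[3,\infty).\tag{3}$$

For the statements about programs, we instead take these functions to be piecewise polynomial, with rational data and as many continuous derivatives as the statement requires. Throughout, $N$ is an integer larger than a suitable constant $N_0$.

## Appendix B. Proofs from Section 3

### B.1 The clock

Write $u=(s,x)\in\mathbb R\times\mathbb R^2$, and index the coordinates of $x$ by 0 and 1. Take *labels* $a_1,\dots,a_N\in\{0,\dots,N-1\}$, and set $a_{-1}=a_0=0$. Let $\xi_j\in\mathbb R^2$ have $a_j/N^2$ in coordinate $j\bmod2$ and $a_{j-1}/N^2$ in the other coordinate. Define

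$$\gamma(s)=\sum_{j=0}^{N-1}(\xi_{j+1}-\xi_j)\,\chi(N(s-1)-j).$$

Then $\gamma=0$ for $s\le1$, $\|\gamma\|\le\sqrt2/N$, $\|\gamma'\|\le C$ and $\|\gamma''\|\le CN$. On $s<1+i/N$, the curve depends only on $a_1,\dots,a_i$.

Let $\omega=N^{-2}/4$. The *tube* is the set $\|x-\gamma(s)\|\le\omega$. Its $j$-th *piece* is the part with $s\in I_j$, where $I_j=[1+\frac jN,1+\frac{j+1}N)$ for $0\le j<N$ and $I_N=[2,\infty)$. Since coordinate $j\bmod2$ of $\gamma$ is constant on $I_j$,

$$u\text{ in the }j\text{-th piece}\ \Longrightarrow\ \big|N^2x[j\bmod2]-a_j\big|\le\tfrac14.\tag{4}$$

With $\lambda=N^{-4}$, define

$$h(u)=\tfrac12\|u\|^2-A(s)\,\beta\Big(\frac{\|x-\gamma(s)\|}{\omega}\Big),\qquad G=(1-\lambda)W+\lambda h,\qquad G_*=100(1-\lambda)-41\lambda.$$

**Lemma 2.**

*(a) $E(u):=G(u)-\|u\|^2/2$ is non-negative and vanishes for $\|u\|\ge20$. It and its first two derivatives are bounded by $C$. Also, $G\ge99$ everywhere, and $G\le200$ for $\|u\|\le20$.*

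*(b) $G>G_*+\lambda$ outside the $N$-th piece of the tube.*

*(c) $\|\nabla G\|\ge N^{-6}/8$ wherever $G\ge G_*$.*

**Proof.** (a) The second term of $h$ is supported in $\|u\|<6$, where $W-\|u\|^2/2\ge82$. Its absolute value is at most 60, and its first two derivatives are at most $CN^4$. The claims follow.

(b) Off the tube, $h\ge0$. For $s<2$, we have $h\ge-A(s)>-40$. Now use $W\ge100$.

(c) For $\|u\|\ge6$, the gradient is radial with norm at least $6\lambda$. For $\|u\|\le6$, it suffices to show that $h\ge-41$ implies $\|\nabla h\|\ge\omega/2$.

First let $s\le1$. Then $\gamma=0$, and $\beta'\le0$ on $[0,\infty)$ gives $\|\nabla_xh\|\ge\|x\|$. If $\|x\|\le\omega/2$, we use instead $\partial_sh=s-A'(s)\le-1$.

Now let $s\ge1$. Off the tube, $\|\nabla h\|=\|u\|\ge1$. In the tube, $\|x\|\le2/N$. Let $B$ be the value of the factor $\beta$. The derivative of $h$ along the vector $(1,\gamma'(s))$, whose norm is at most $C$, equals

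$$D=s+\langle x,\gamma'(s)\rangle-A'(s)B,\qquad\text{with }|\langle x,\gamma'(s)\rangle|\le0.1.$$

There are four cases.

- If $s\ge4$ or $B\le0.01$, then $D\ge0.8$.
- If $s\le4$ and $0.01\le B\le0.99$, then $A\ge30$ and $|\beta'|\ge c$. So $\|\nabla_xh\|\ge c/\omega-\|x\|\ge1$.
- If $s\le3$ and $B\ge0.99$, then $D\le3.1-9.9<-1$.
- If $3\le s\le4$ and $B\ge0.99$, then $h\le8.1-49.5<-41$. ∎

### B.2 The objective and its rate of convergence

Let $m\ge2$ and $1/N\le\theta\le1/2$. Take a unit vector $v\in\mathbb R^m$ and a *phase* $\varphi\in\{0,\dots,N-1\}$. For $y\in\mathbb R^m$, write $p=\langle y,v\rangle$ and $q=y-pv$.

With $\delta=N^{-45}$, define for $p>0$

$$k(p)=\chi(p/\delta-1)\,k_0(p),\qquad M(u,p)=k(p)+\chi(p-1)E(u),\qquad K(u,y)=\beta\Big(\frac{\|q\|}{\theta p}\Big)M(u,p).$$

Set all three to zero for $p\le0$. Then $K$ is smooth, and it vanishes unless $y$ lies in the *cone* $\{p\ge\delta,\ \|q\|\le\theta p\}$.

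The strength of the push is

$$b(z)=\beta\Big(\frac z{400}\Big)\Big[1-\chi\Big(\frac{z-G_*}{\lambda}\Big)+\sum_{i\in\mathbb Z}\beta\big(4(N^{14}z-\varphi-iN)\big)\Big].$$

The *tripwires* are the intervals $|N^{14}z-\varphi-iN|\le1/4$. They repeat with period $N^{-13}$. For $w=(u,y)\in\mathbb R^{3+m}$, the objective is

$$F(w)=F_0+G(u)+\tfrac12\|y\|^2-K(u,y)-N^{-30}\,\ell(p)\,b(G(u)).\tag{5}$$

The value $F(0)=F_0+100-120\lambda$ does not depend on the labels, $\varphi$ or $v$, and $\|\nabla F(0)\|\le CN^{-4}$. Off the cone, $F\ge F_0+98>F(0)/2$.

**Proposition 1.** *For all labels, $\varphi$ and $v$, the function $F$ is non-negative and $C\theta^{-2}$-smooth. Its only critical point is $w^*=(0,5v)$. With $T=C\log N$, every GF path satisfies*

$$F(w(t))\le e^{-(t-T)_+}F(w(0))\qquad\text{and}\qquad F(w(t))\le C+e^{-t}F(w(0)).\tag{6}$$

**Proof.** *Step 1: smoothness.* For $i\le2$, the $i$-th derivative of $\beta(\|q\|/\theta p)$ is at most $C(\theta p)^{-i}$, and that of $M$ is at most $Cp^{2-i}$. Hence $\|\nabla^2K\|\le C\theta^{-2}$. We also have $0\le M\le Cp$, $\|\nabla M\|\le C$ and $\partial_pM\ge0$.

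Next, $|b^{(i)}|\le CN^{14i}$, and $b\circ G$ is supported in a fixed ball. So the last term of (5) and its first two derivatives are $O(N^{-2})$. With Lemma 2(a), this proves the smoothness claim.

Since $M\ge0$ and $\beta'\le0$ on $[0,\infty)$, the vector $\nabla_qK$ is a non-positive multiple of $q$. Therefore

$$\|q(t)\|\le e^{-t}\|q(0)\|.\tag{7}$$

The derivatives of $K$ in $u$ and $p$ are bounded by $C$, independently of $\theta$.

*Step 2: far away, and near the minimizer.* Step 1 gives $\langle\nabla F(w),w\rangle\ge\|w\|^2-C\|w\|$ and $F(w)\le\|w\|^2/2+C$. So there is an absolute constant $R$ such that $\|w\|\ge R$ implies

$$\langle\nabla F(w),w\rangle\ge0.9\|w\|^2\qquad\text{and}\qquad\|\nabla F(w)\|^2\ge F(w).$$

Every path thus enters the ball $\|w\|\le R$ and stays there. In this ball, $F\le C$.

On the convex set $\Omega=\{p\ge3,\ \|q\|\le\theta p/2\}$, the term $E$ cancels and (3) gives $F=\|w-w^*\|^2/2$. Since $w^*\in\Omega$, this set is invariant, and $\|\nabla F\|^2=2F$ on it.

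We now show that every path goes from the ball to $\Omega$ in time $C\log N$.

*Step 3: settling.* For $\|u\|\ge20$, we have $\dot u=-(1-N^{-30}\ell(p)b'(G))u$, and the factor in parentheses is at least $1/2$. For $p\le0$, we have

$$\dot p=-p+N^{-30}\ell'(p)b(G)\ge-p/2,$$

because $b\ge0$ and $\ell'=1$ on $[-\frac12,\frac12]$. Together with (7), this shows that after time $C\log N$ the path permanently satisfies

$$\|u\|\le20,\qquad p\ge-\delta,\qquad\|q\|\le\theta\delta/2.$$

Restart time at this moment. From now on, whenever $p\ge\delta$, the factor $\beta$ in $K$ equals 1 and has zero derivative. Hence

$$\dot p\ge-p+k'(p)+N^{-30}\ell'(p)\,b(G(u)).\tag{8}$$

*Step 4: the push.* We claim that $p\ge2\delta$ at some time in $[0,2]$. Suppose not. Then $-\delta\le p<2\delta$ on $[0,2]$, and integrating (8) gives

$$N^{-30}\int_0^2b(G(u(t)))\,dt\le7\delta=7N^{-45}.\tag{9}$$

In this range of $p$, the function $K$ does not depend on $u$. So $z(t)=G(u(t))$ satisfies

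$$-\dot z=\big(1-N^{-30}p\,b'(z)\big)\|\nabla G(u)\|^2\in\big[\tfrac12\|\nabla G(u)\|^2,\ C\big].$$

Also $99\le z\le200$, so $\beta(z/400)=1$.

If $z(1)\le G_*$, then $b(z(t))\ge1$ on $[1,2]$, contradicting (9). Otherwise, Lemma 2(c) gives $-\dot z\ge N^{-12}/128\ge N^{-13}$ on $[0,1]$. Then $z$ sweeps a full period of the tripwires, over which $\int b\,dz\ge N^{-14}/4$. As $-\dot z\le C$, the left side of (9) is at least $cN^{-44}$. This is again a contradiction.

*Step 5: escape.* By (3) and (8), $\dot p\ge p$ for $2\delta\le p\le1/2$, and $\dot p\ge1/4$ for $1/2\le p\le3$. So the path reaches $\Omega$ after a further time $C\log N$.

Every path therefore converges to $w^*$. It follows that $F\ge F(w^*)=0$ and that there is no other critical point. Moreover, $\frac d{dt}F\le-F$ before the path enters the ball and after it enters $\Omega$. These two moments are at most $T$ apart, which gives (6). ∎

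### B.3 The exit cannot be found

**Proposition 2.** *Choose the labels, $\varphi$ and $v$ independently and uniformly. An algorithm making $n$ queries to (5) returns a point with $F\le F(0)/2$ with probability at most $(n+1)(2/N+\theta^{m-1})$.*

**Proof.** We may assume $n+1\le N$. Fix the algorithm's random seed, and treat its output as query $n+1$. Define

$$G_i(u)=\begin{cases}G(u)&\text{if }s<1+i/N,\\(1-\lambda)W(u)+\lambda\|u\|^2/2&\text{otherwise.}\end{cases}$$

Consider a simulated run in which query $i$ is answered by the germ of $F_0+G_i+\|y\|^2/2$, using the branch of $G_i$ that applies at the query. The $i$-th simulated query $(u,y)$ depends only on $a_1,\dots,a_{i-1}$. Call it *bad* if one of the following holds.

1. *The point $u$ lies in a piece $j\ge i$ of the tube.* The query determines $j$, so by (4) this has probability at most $1/N$.
2. *The value $G_i(u)$ lies in a tripwire.* This value is independent of $\varphi$, so the probability is at most $1/N$.
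3. *The point $y$ lies in the cone.* Then $v$ lies in a given spherical cap whose boundary has radius at most $\theta$. The cap has no more area than the hemisphere with the same boundary, so the probability is at most $\theta^{m-1}$.

At a query that is not bad, $G$ agrees locally with the chosen branch, and $G>G_*+\lambda$ by Lemma 2(b). Both $b\circ G$ and $K$ then vanish nearby, so the simulated answer is the true one. If no query is bad, the two runs coincide and the output is off the cone. A union bound finishes the proof. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

**Lower bound.** Put $\alpha=\kappa/d$ and, for a small constant $c_1\le1/20$, set

$$m=d-3,\qquad N=\lfloor(1+\alpha)^{c_1d}\rfloor,\qquad\theta=\min\{\tfrac12,\ N^{-1/(d-4)}\}.$$

Since $(1+\kappa/d)^d\ge1+\kappa$, we have $N\ge N_0$ when $\kappa_0$ is large.

Rescale (5) by (1), with $\varepsilon=1$ and $H=C\theta^{-2}$. As $e^{-(t-T)_+}\le2e^{-t\log2/T}$, the result belongs to $\mathcal F_d(\kappa')$ with $\kappa'\le C\theta^{-2}\log N$. Using $d-4\ge d/5$ and $\log(1+\alpha)\le\alpha/\sqrt{1+\alpha}$, we get

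$$\theta^{-2}\log N\le4\sqrt{1+\alpha}\cdot c_1d\log(1+\alpha)\le4c_1\kappa.$$

So $\kappa'\le\kappa$ for small $c_1$. Since $\theta^{m-1}\le1/N$, Proposition 2 gives $Q(d,\kappa)\ge N/6-1$, as required.

**Upper bound for $d\ge\kappa$.** By (2), GF halves the loss in time $\kappa\log4$. Lemma 1 then gives $\|\nabla F\|^2\ge16^{-\kappa}F$ everywhere. Each GD step with $\eta=1$ multiplies the loss by at most $1-16^{-\kappa}/2$, so $\lceil2\cdot16^\kappa\rceil$ steps suffice. Finally, $(1+\kappa/d)^d\ge2^\kappa$ in this range.

**Upper bound for $d<\kappa$.** Let $\tau=\kappa\log4/d$. Start at $w=0$ and repeat the following trial. Draw $l$ uniformly from $\{0,\dots,d\}$, draw a uniform point in the ball of radius $(1+4\sqrt\tau)2^{-l}$ around $w$, and move there if the loss is smaller.

Suppose $1/2<F(w)\le1$. For the GF path from $w$, put $D_i=F(w)-F(w(i\tau))$, so that $D_d\ge1/4$. Let $j\in\{1,\dots,d\}$ maximize $4^{-j}D_j$. Then $4^{-d}\le D_j\le1$, and $D_i\le4^{i-j}D_j$ for all $i\le j$. Cauchy–Schwarz on each time interval gives

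$$\|w(j\tau)-w\|\le\sum_{i=1}^j\sqrt{\tau D_i}\le2\sqrt{\tau D_j}.$$

Take $l$ with $4^{-l}\le D_j<4^{1-l}$. The sampling ball for this $l$ contains the ball of radius $2^{-l}$ around $w(j\tau)$. On the half of that small ball where the linear Taylor term at $w(j\tau)$ is non-positive, the loss is at most

$$F(w)-D_j+4^{-l}/2\le F(w)-4^{-d}/2.$$

A trial thus gains $4^{-d}/2$ with probability at least $(1+4\sqrt\tau)^{-d}/(2d+2)$. At most $4^d$ such gains are needed. Since $\kappa/d>1$, the expected number of trials is at most $(1+\kappa/d)^{Cd}$. Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** Take $m=2$, $\theta=1/2$ and $N=\lfloor e^{c\kappa}\rfloor$, and rescale as above. In the simulated run of Proposition 2, all queries and gradients have zero $y$-component, by induction. The third bad event never occurs, so the success probability is at most $2(n+1)/N$. ∎

## Appendix C. Proofs from Section 4

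**Proof of Theorem 2(a).** We use the standard estimate of Ghadimi and Lan (2013). For $\eta\le1$, smoothness gives

$$\mathbb EF(w_{i+1})\le\mathbb EF(w_i)-\tfrac\eta2\,\mathbb E\|\nabla F(w_i)\|^2+\tfrac12\eta^2\sigma^2.$$

Summing, we get $\mathbb EF(\hat w)\le1+\sigma^2/2$ and $\mathbb E\|\nabla F(\hat w)\|^2\le(2+\sigma^2)/\sqrt n$. Apply Lemma 1 to the GF path from $\hat w$, with $t=\frac18\log n$:

$$\mathbb EF(\hat w)\le r(t)(2+\sigma^2/2)+(1+\sigma^2/2)\,n^{-1/4}.$$

For $c_0\le2$, we have $n^{-1/4}=e^{-2t}\le r(t)$. ∎

**Proof of Theorem 2(b).** Take $\theta=1/2$, $N=\max\{N_0,12(n+1)\}$ and $m=1+\lceil\log_2N\rceil$. Let $H\ge1$ be an absolute constant bounding the smoothness of (5) and of the losses in part (c) below. Set $c_0=1/(2H)$, and rescale (5) by (1) with $\varepsilon=c\,r(2HT)$.

We check that $\tilde F\in\mathcal F(r)$. For $t\ge2HT$, the first bound in (6) gives

$$\tilde F(w(t))\le e^{-c_0t}\tilde F(w(0))\le r(t)\tilde F(w(0)).$$

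For $t\le2HT$ and small $c$, the second bound gives

$$\tilde F(w(t))\le C\varepsilon+e^{-t/H}\tilde F(w(0))\le r(t)\big(1+\tilde F(w(0))\big).$$

By Proposition 2, some choice of the hidden parameters forces $\tilde F(\hat w)>\varepsilon/2$ with probability at least $3/4$. Finally, $2HT\le C\log n$. ∎

**Proof of Theorem 2(c).** We hide the cone among exponentially many decoys, an idea used by Feldman (2016). Keep $\theta$, $N$ and $\varepsilon$ as in (b), and fix any labels and phase. In dimension $m=O(N)$, choose $4^N$ unit vectors $v_i$ with pairwise angles at least $60^\circ$. Since $\arctan(1/2)<30^\circ$, their cones are disjoint. Let $K_i$ be the function $K$ for $v_i$.

Draw a secret index $i^*$ uniformly. A sample is $z=(\zeta,\iota)$, with independent components:

- $\zeta_{i^*}=1$, and the other $\zeta_i$ are uniform signs.
- $\iota=i^*$ with probability $1/N$, and $\iota=\bot$ otherwise.

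With $v_\bot=0$, the loss is

$$f(w;z)=F_0+G(u)+\tfrac12\|y\|^2-\sum_i\zeta_iK_i(u,y)-N^{-29}\,\ell(\langle y,v_\iota\rangle)\,b(G(u)).$$

Its mean is (5) with $v=v_{i^*}$. By disjointness and Step 1 of Proposition 1, each loss is $C$-smooth and $\|\nabla f-\nabla F\|\le C$. After the rescaling in (b), each loss is 1-smooth and the noise is at most $C\sqrt\varepsilon\le1$.

With probability at least $1-n/N$, all samples have $\iota=\bot$. Given this event and $i^*=i$, the law of the observed signs is at most $2^n$ times the uniform law $P_0$. The output therefore lies in the correct cone with probability at most

$$\frac nN+4^{-N}\sum_i2^nP_0(\hat w\text{ lies in cone }i)\le\frac nN+2^n4^{-N}\le\frac14.$$

Off that cone, $\tilde F>\varepsilon/2$. Averaging over $i^*$ gives the required distribution. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Theorem 3

*Labels.* We first make the line reversible by the pebbling argument of Bennett (1989), as in Abbott, Kane and Valiant (2004). Repeat the sink so that the line has length $2^l$. Position 0 is always available. A move places or removes a pebble at a position whose predecessor is pebbled or is position 0.

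To toggle the position at distance $2^i$, recursively toggle the midpoint, toggle the target from the midpoint, and toggle the midpoint again. This pebbles the sink in $3^l$ moves with at most $l+1$ pebbles. The pebbled positions after $j$ moves can be computed from the ternary digits of $j$.

Let $a_j$ list the strings at those positions, padded with zeros to $m$ bits. Choose $m$ polynomial in the instance size with $N=2^m\ge\max\{3^l,N_0\}$, and let $a_j=a_{3^l}$ for $j>3^l$. Then $a_0=0$, and $a_N$ contains the sink. Using $V$, we can test whether a given string is $a_j$. Using $S$, we can compute $a_{j\pm1}$ from $(j,a_j)$.

*The objective.* Use (5) with these labels and

$$\varphi=a_N,\qquad v[i]=\frac{(-1)^{a_N[i]}}{\sqrt m},\qquad\theta=\frac1{2\sqrt m}.$$

By Proposition 1, the rescaled objective lies in $\mathcal F_{m+3}(Cm^2)$. In the cone, $|q[i]|\le p/(2\sqrt m)$, so $y$ has the sign pattern of $v$. Hence every point with $F\le F(0)/2$ reveals $a_N$.

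*Evaluation.* For $s<1$, the function $G$ is explicit. For $s\in I_j$, round $N^2x[j\bmod2]$ and test whether the result is $a_j$. If it is not, then $u$ is off the tube by (4). If it is, compute the neighboring labels and hence $\gamma$ on $I_j$. In both cases we can evaluate $G$ and $\nabla G$.

Next, test three candidates for $a_N$:

1. the rounded value above, if $j=N$;
2. the nearest integer to a $0.1$-approximation of $N^{14}G(u)$, reduced modulo $N$;
3. the sign pattern of $y$.

If one passes, we know $\varphi$ and $v$, and can evaluate (5) and its gradient. If none passes, then $u$ is outside the last piece, $G(u)$ is outside the tripwires, and $y$ is outside the cone. In that case $F=F_0+G+\|y\|^2/2$ near $w$. ∎

### D.2 Proof of Theorem 4

Here the clock needs no hidden valley, and a rotation-invariant instability amplifies the push. Let $K(y)$ be as in Appendix B.2, but with $E=0$ and $\delta=1/4$. Let $\psi$ be smooth and non-decreasing on $[0,\infty)$, with $\psi(a)=a^2$ for $a\le1$ and $\psi(a)=2$ for $a\ge2$.

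Put $L=C'_\nu\log N$ for a large constant $C'_\nu$. For $w=(s,y)\in\mathbb R^{1+m}$, write $\tau=s/\sqrt L$ and define

$$F=F_0+2+\tfrac12(\tau-4)^2+\tfrac12\|y\|^2-K(y)-\chi(\tau-2)\psi(\|y\|)-N^{-\nu-1}\ell(p)\,\beta\big(4(N\tau-N-\varphi)\big).$$

By the product rule, the derivatives of orders $2,\dots,\nu$ are at most $C_\nu\theta^{-\nu}$. We have $F\ge0$: use (3) for $p\ge1$, and $K\le1$ for $p\le1$. Also $F(0)=F_0+10$, while off the cone $F\ge F_0-0.1>F(0)/4$. There is a single tripwire, an interval of $\tau$ of length $1/(2N)$ inside $(\frac12,2)$.

*The flow.* Let $\|w(0)\|\le1/4$. While $\tau\le3$, we have $1/(2L)\le\dot\tau\le C/L$. So $\tau$ reaches 3 by time $7L$, and it then remains at least 3.

Reaching the tripwire takes time at least $cL$, during which $\dot y=-y$. For large $C'_\nu$, we thus have $\|y\|\le N^{-\nu-4}$ on arrival. The crossing takes time at most $L/N\le1$. During it, $\dot y=-y+N^{-\nu-1}\beta v$, and $\beta=1$ for time at least $1/N$. On leaving,

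$$p\ge N^{-\nu-2}/3\qquad\text{and}\qquad\|q\|\le N^{-\nu-4}<\theta p/2.$$

After the tripwire, as long as $\|q\|\le\theta p/2$,

$$\dot y=-\Big(1-\chi(\tau-2)\frac{\psi'(\|y\|)}{\|y\|}\Big)y+k'(p)\,v.$$

So $\|q\|/p$ never increases, and $\dot p\ge-p$. Hence $p\ge e^{-CL}$ when $\tau$ reaches 3. From then on, $\dot p\ge p$ for $p\le1/2$, and (3) gives $\dot p\ge1/2$ for $1/2\le p\le3$.

By time $CL$, the path is therefore in the set $\{\tau\ge3,\ p\ge3,\ \|q\|\le\theta p/2\}$. There $F=\frac12(\tau-4)^2+\frac12\|y-5v\|^2$. This set is invariant, and $\|\nabla F\|^2\ge F/L$ on it. This gives (2) with $\kappa=CL$.

*Query hardness.* Take $\theta=1/2$ and $m=1+\lceil\log_2N\rceil$, with $\varphi$ and $v$ uniform. Simulate the algorithm with $K$ and the last term of $F$ deleted. As in Proposition 2, each query hits the tripwire or the cone with probability at most $2/N$, and otherwise its answer is correct. This proves (a)–(c).

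*Computational hardness.* Suppose a formula in $m$ variables has a unique satisfying assignment $a$. Take $N=2^m$, $\varphi=a$, $v[i]=(-1)^{a[i]}/\sqrt m$ and $\theta=1/(2\sqrt m)$. As in Appendix D.1, we evaluate $F$ by testing two candidates for $a$: the nearest integer to $N\tau-N$, and the sign pattern of $y$. Any point with $F\le F(0)/4$ reveals $a$. By Valiant and Vazirani (1986), finding unique satisfying assignments in polynomial time implies $\mathrm{NP}=\mathrm{RP}$. ∎
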